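\documentclass[preprint,1p,times,sort&compress]{elsarticle}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Ent}{\mathrm{Ent}}

\begin{document}
\begin{frontmatter}
\title{Limits of polynomial-time perturbation analysis for the matrix equation $X-\sum\limits_{i=1}^{m}A_i^*X^{-1}A_i=Q$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how sharp a spectral norm perturbation bound for the positive definite solution of $X-\sum_{i=1}^mA_i^*X^{-1}A_i=Q$ can be if it must be evaluated in polynomial time. Let $Q=I$, let the $A_i$ be multiples of orthogonal matrices with $m$ unrestricted, and let $\sum_i\|A_i\|^2=\kappa^2$ for a fixed rational $\kappa>0$. Then $X=\beta I$, where $\beta^2-\beta=\kappa^2$, and Li's a priori bound on the condition number equals $\beta$. Unless NP has quasi-polynomial time algorithms, every polynomial-time upper bound is at least $\beta-\varepsilon$ on infinitely many such equations whose condition number is below $3/2$. For general data with a fixed rational bound $\mu_0>1$ on $(\|Q\|+2\|\sum_iA_i^*A_i\|^{1/2})/\lambda_{\min}(Q)$, the best polynomial-time overestimation factor lies between $\mu_0/3$ and $\mu_0$, under the same assumption. For $m=1$, $Q=I$ and unrestricted $A_1$, approximating the condition number within any constant factor is NP-hard.
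\end{abstract}
\end{frontmatter}

\section{Introduction}

Our subject is the sensitivity of the positive definite solution $X$ of
\begin{equation}\label{eq}
X-\sum_{i=1}^{m}A_i^*X^{-1}A_i=Q,
\end{equation}
with complex $n\times n$ coefficients $A_1,\dots,A_m$ and a positive definite right-hand side $Q$.

Ferrante and Levy \cite{FL} studied the case $m=1$, which occurs in the theory of Gaussian reciprocal processes. Ran and Reurings \cite{RR} treated a more general equation from interpolation theory, and Sun \cite{Sun} analysed its sensitivity. Hasanov and Ivanov \cite{HI} gave perturbation estimates for $m=1$, and Yin and Fang \cite{YF} extended one of them to Eq.(\ref{eq}). Duan and Wang \cite{DW} obtained a bound by matrix differentiation.

Li \cite{Li} gave three spectral norm perturbation bounds and a residual bound for Eq.(\ref{eq}). The first two perturbation bounds are simple formulas, but they can be conservative. The third is the sharpest, and it contains the norm of the inverse of the operator
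\begin{equation}\label{L}
\LL W=W+\sum_{i=1}^mB_i^*WB_i,\qquad B_i=X^{-1}A_i,
\end{equation}
on Hermitian matrices. One would like a bound that is both sharp and efficiently computable. We show that, under standard complexity assumptions, no such bound exists, and we determine the unavoidable loss up to a factor of three.

Let $A$ be the $mn\times n$ block column formed by the $A_i$. The spectral norm condition number, in the sense of Rice \cite{Rice}, and the relative size of the data are
\[
c(X)=\limsup_{(\Delta Q,\Delta A)\to0}\frac{\|\Delta X\|}{\|\Delta Q\|+2\|\Delta A\|},\qquad
\mu=\frac{\|Q\|+2\|A\|}{\lambda_{\min}(Q)}.
\]
An \emph{estimate with factor $f$} is a deterministic algorithm that takes data with rational real and imaginary parts and returns a number $\hat c$ with $c(X)\le\hat c\le f\,c(X)$. Let QP be the class of problems decidable in time $\exp((\log N)^{O(1)})$ on inputs of length $N$. The assumption $\mathrm{NP}\not\subseteq\mathrm{QP}$ follows from the exponential time hypothesis. We prove the following.

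\begin{enumerate}
\item[(1)] Let $Q=I$ and $A_i=\kappa m^{-1/2}U_i$, where the $U_i$ are orthogonal, $m$ is unrestricted and $\kappa>0$ is a fixed rational number. Then $X=\beta I$ with $\beta=(1+\sqrt{1+4\kappa^2})/2$, and the a priori bound is $c(X)\le\beta$. If $\mathrm{NP}\not\subseteq\mathrm{QP}$, then for each $\varepsilon>0$ every polynomial-time upper bound for $c(X)$ is at least $\beta-\varepsilon$ on infinitely many of these equations with $c(X)<3/2$.
\item[(2)] Fix a rational $\mu_0>1$ and $\varepsilon>0$. On the equations with $\mu\le\mu_0$ and arbitrary $m,n$, there is a polynomial-time estimate with factor $(1+\varepsilon)\mu_0$. If $\mathrm{NP}\not\subseteq\mathrm{QP}$, there is none with factor $\mu_0/3$.
\item[(3)] For $m=1$, $Q=I$ and no bound on $\|A_1\|$, it is NP-hard to approximate $c(X)$ or $\|\LL^{-1}\|$ within any constant factor.
\end{enumerate}
We do not determine the exact constant in (2). We also do not know whether (1) and (2) follow from $\mathrm P\ne\mathrm{NP}$ alone.

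Both the norm and the sign in Eq.(\ref{eq}) matter. The Frobenius norm condition number is a singular value of an explicit matrix \cite{Li}. For $X+\sum_iA_i^*X^{-1}A_i=Q$, the operator (\ref{L}) has a minus sign. If its Neumann series converges, its inverse is a positive map, whose norm is found by solving one linear equation with right-hand side $I$.

The closest hardness results known to us concern other problems. Nemirovskii \cite{Nem} proved NP-hardness of several problems of robust stability. Delsol et al.\ \cite{DFKR}, building on Bri\"et et al.\ \cite{BRS}, proved that the trace norm contraction coefficient of a quantum channel is NP-hard to approximate within any factor below $\sqrt2$. We know of no earlier computational lower bound for the conditioning of Eq.(\ref{eq}).

Our proof borrows two ideas. The encoding of an assignment by a superposition of vertex--label pairs comes from Blier and Tapp \cite{BT}; see also \cite{BFM}. Hiding a bit by a random inner product goes back to Goldreich and Levin \cite{GL}, and hashing against quantum side information of bounded dimension was analysed in \cite{KMR}. The main difficulty here is that $\LL^{-1}$ is a whole Neumann series, so a gap for a single map is not enough. We build two maps that are almost equal for a formula far from satisfiable. For a satisfiable formula, their products remain perfectly distinguishable for any prescribed number of steps.

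Section 2 collects the known results that we use. Section 3 gives a perturbation bound for arbitrary coefficients, which yields the algorithm in (2). Section 4 constructs the two maps, Section 5 proves the lower bounds, and Section 6 contains examples.

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. For a linear map on Hermitian matrices, $\|\cdot\|$ is the norm induced by the spectral norm. The identity map is $\id$, or $\id_\nu$ on matrices of order $\nu$. The relation $X\ge Y$ means that $X-Y$ is positive semidefinite. Perturbed quantities carry a tilde, and $\Delta X=\widetilde X-X$, and similarly for $Q$ and $A$. We put $q=\lambda_{\min}(Q)$. Standard basis vectors are written $\mathbf e$ with a subscript, and $\mathbb E$ is a uniform average.

\section{Preliminaries}

\begin{lemma}\label{lem:li}
\cite[Theorems 3.2 and 3.3, Remark 4.2]{Li}. Eq.(\ref{eq}) has exactly one positive definite solution $X$, and $Q\le X\le Q+\sum_iA_i^*Q^{-1}A_i$. The operator $\LL$ is invertible and, up to terms of second order,
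\begin{equation}\label{first}
\Delta X=\LL^{-1}\Big(\Delta Q+\sum_{i=1}^m(B_i^*\Delta A_i+\Delta A_i^*B_i)\Big).
\end{equation}
\end{lemma}

A \emph{formula} will mean a Boolean formula in conjunctive normal form in which each clause contains three distinct variables and each variable occurs in five clauses. The next lemma is a form of the PCP theorem.

\begin{lemma}\label{lem:pcp}
\cite[Section 2.1]{Feige}. There is a constant $\delta_0>0$ for which it is NP-hard to distinguish satisfiable formulas from formulas in which every assignment violates at least a fraction $\delta_0$ of the clauses.
\end{lemma}

Formulas of the second kind are called \emph{far}.

\begin{lemma}\label{lem:exp}
(See \cite[Section 2]{Dinur}.) There are constants $d_0$ and $\lambda_0>0$ with the following property. For every $N$, one can construct in time polynomial in $N$ a $d_0$-regular multigraph on $N$ vertices whose edge set $\mathcal E$ satisfies
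\[
\sum_{uv\in\mathcal E}|f(u)-f(v)|^2\ge\lambda_0\|f-f_0\|^2,\qquad f\in\mathbb C^N.
\]
Here $f_0$ is the constant vector with the same mean as $f$.
\end{lemma}

An \emph{average of length $p$} is a map $W\mapsto\frac1p\sum_{j=1}^pU_j^TWU_j$, where $p$ is a power of two and the $U_j$ are rational orthogonal matrices. It is represented by the list of the $U_j$. Repeating the list doubles the length without changing the map. Every average has norm one.

\begin{lemma}\label{lem:av}
Averages have the following properties.
\begin{enumerate}
\item[(1)] The composition and the tensor product of averages of lengths $p$ and $p'$ are averages of length $pp'$.
\item[(2)] A convex combination of averages of length $p$, with weights in $2^{-R}\mathbb Z$, is an average of length $2^Rp$.
\item[(3)] The map that deletes the off-diagonal blocks of an $h\times h$ block matrix is an average of length less than $2h$.
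\end{enumerate}
\end{lemma}

\begin{proof}
For (1), take all products of members of the two lists. For (2), concatenate the lists with suitable multiplicities. For (3), index the blocks by distinct vectors $g\in\mathbb F_2^t$, where $h\le2^t<2h$, and use the matrices $\bigoplus_g(-1)^{s\cdot g}I$ with $s\in\mathbb F_2^t$.
\end{proof}

In particular, the map $\mathcal D$ that keeps only the diagonal of a matrix is an average.

\section{Perturbation bound and condition number}

This section gives the upper bound against which the lower bounds are measured. Neither the coefficients nor the perturbations need to be small.

\begin{theorem}\label{thm:up}
For all $Q,\widetilde Q>0$ and all $A,\widetilde A$,
\[
\|\widetilde X-X\|\le\left(\frac{\|X\|\,\|\widetilde X\|}{q\,\tilde q}\right)^{1/2}\big(\|\Delta Q\|+2\|\Delta A\|\big).
\]
\end{theorem}

\begin{proof}
We have $\Delta X=\Delta Q+\sum_i(\widetilde A_i^*\widetilde B_i-B_i^*A_i)$ and $B_i^*\Delta X\widetilde B_i=B_i^*\widetilde A_i-A_i^*\widetilde B_i$. Hence
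\begin{equation}\label{diff}
\Delta X+\sum_iB_i^*\Delta X\widetilde B_i=\Delta Q+\sum_i(\Delta A_i^*\widetilde B_i+B_i^*\Delta A_i).
\end{equation}
For a word $w=(i_1,\dots,i_k)$ put $B_w=B_{i_1}\cdots B_{i_k}$, with $B_w=I$ for the empty word. Given unit vectors $u$ and $v$, let
\[
s_k^2=\sum_{|w|=k}\|B_wu\|^2,\qquad \tilde s_k^2=\sum_{|w|=k}\|\widetilde B_wv\|^2.
\]
Iterating $X=Q+\sum_iB_i^*XB_i$ gives $X\ge q\sum_wB_w^*B_w$. Thus $\sum_ks_k^2\le\|X\|/q$, and likewise $\sum_k\tilde s_k^2\le\|\widetilde X\|/\tilde q$.

Substitute (\ref{diff}) into itself repeatedly. After $k$ steps, the term that still contains $\Delta X$ contributes at most $\|\Delta X\|s_k\tilde s_k$ to $|u^*\Delta Xv|$, and this tends to zero. By the Cauchy--Schwarz inequality,
\[
|u^*\Delta Xv|\le\sum_{k\ge0}\Big(\|\Delta Q\|s_k\tilde s_k+\|\Delta A\|(s_k\tilde s_{k+1}+s_{k+1}\tilde s_k)\Big).
\]
Applying the same inequality to the sum over $k$ completes the proof.
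\end{proof}

\begin{corollary}\label{cor:up}
The condition number satisfies
\begin{equation}\label{sand}
c(X)\le\frac{\|X\|}{q}\le\mu\,c(X).
\end{equation}
For fixed $\mu_0$ and $\varepsilon>0$, there is a polynomial-time estimate with factor $(1+\varepsilon)\mu_0$ on the equations with $\mu\le\mu_0$.
\end{corollary}

\begin{proof}
The first inequality follows from Theorem \ref{thm:up}. The data $(1+t)(Q,A)$ have the solution $(1+t)X$. Hence $c(X)\ge\|X\|/(\|Q\|+2\|A\|)$, which is the second inequality.

Put $X_0=Q$ and $X_{k+1}=Q+\sum_iA_i^*X_k^{-1}A_i$. The matrices $X$ and $X_k$ lie between $Q$ and $(1+\|A\|^2/q^2)Q\le\mu^2Q$. Suppose that $X_k\le(1+t)X$ and $X\le(1+t)X_k$. Inversion reverses order, so
\[
X_{k+1}\le Q+(1+t)(X-Q)\le\big(1+(1-\mu^{-2})t\big)X,
\]
and the same holds with $X$ and $X_{k+1}$ exchanged. We may start with $t=\mu^2$. Thus any fixed relative accuracy is reached in a number of steps that depends only on $\mu_0$ and that accuracy. These steps can be done exactly in polynomial time. The numbers $\|X_k\|$ and $q$ can also be approximated to a fixed relative accuracy in polynomial time. The claim now follows from (\ref{sand}).
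\end{proof}

\section{Construction of the coefficient matrices}

In this section a formula is converted, in three steps, into a pair of averages. Products of their orthogonal matrices will be the coefficients in Section 5.

Let $V$ be the set of clauses, $N=|V|$ and $\Sigma=\mathbb F_2^3$. For each clause, fix a map from $\Sigma$ onto the seven assignments of its variables that satisfy it. The elements of $\Sigma$ are called labels. Put
\[
\mathcal V_k=\mathbb C^{V^k\times\Sigma^k}=(\mathbb C^{V\times\Sigma})^{\otimes k}.
\]
For an arbitrary function $\sigma:V^k\to\Sigma^k$, let $\Pi_\sigma$ be the orthogonal projection onto the span of the vectors $\mathbf e_{v,\sigma(v)}$, $v\in V^k$.

\begin{lemma}\label{lem:proj}
There are absolute constants $c_0\in(0,1]$ and $k_0\ge3$ for which the following holds. From a formula one can compute in polynomial time a rational orthogonal projection $P$ on $\mathcal V_1$ such that, for $k\ge k_0$ and $P_k=P^{\otimes k}$:
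\begin{enumerate}
\item[(a)] if the formula is satisfiable, then $P_ka=\Pi_\sigma a=a$ for some $\sigma$ and some unit vector $a$;
\item[(b)] if the formula is far, then $\|P_k\Pi_\sigma P_k\|\le\varepsilon_k\equiv\exp(-c_0k/\ln k)$ for every $\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Place the graph of Lemma \ref{lem:exp} on $V$. For $a\in\mathcal V_1$, a clause $v$, a variable $y$ of $v$ and $b\in\{0,1\}$, let $a_{y,b}(v)$ be the sum of $a(v,x)$ over the labels $x$ that give $y$ the value $b$. Define $\Lambda_0\ge0$ by
\[
a^*\Lambda_0a=\sum_{uv\in\mathcal E}\Big|\sum_xa(u,x)-\sum_xa(v,x)\Big|^2+\sum_{\{u,v\},y,b}|a_{y,b}(u)-a_{y,b}(v)|^2.
\]
In the last sum, $u$ and $v$ are distinct clauses that both contain $y$. The matrix $\Lambda_0$ has bounded integer entries. Each of its block rows has at most $d_1$ blocks of size $8\times8$ that are nonzero or lie on the diagonal, where $d_1$ is an absolute constant. Dividing by a fixed integer, we obtain a matrix $\Lambda$ with $0\le\Lambda\le I$. Let $P$ be the orthogonal projection onto $\ker\Lambda$. It is rational and can be computed by Gaussian elimination.

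A satisfying assignment gives labels $\sigma_1(v)$ with $\sum_v\mathbf e_{v,\sigma_1(v)}\in\ker\Lambda$. Normalizing and taking the $k$th tensor power proves (a). Now let the formula be far. We prove (b) in three steps.

(1) \emph{There is an absolute constant $\gamma\in(0,1]$ such that}
\begin{equation}\label{gap}
a^*\Lambda a\ge\gamma\|a\|^2\quad\text{for all vectors of the form }a=\sum_{v\in V}f(v)\mathbf e_{v,\sigma_1(v)}.
\end{equation}
Let $V'$ consist of the clauses whose label disagrees with the label of another clause on a common variable. The clauses outside $V'$ can be satisfied simultaneously, so $|V'|\ge\delta_0N$. A disagreement between $u$ and $v$ contributes $|f(u)|^2+|f(v)|^2$ to $a^*\Lambda_0a$. Therefore
\[
a^*\Lambda_0a\ge\lambda_0\|f-f_0\|^2+\|f1_{V'}\|^2.
\]
Also $\sqrt{\delta_0}\|f_0\|\le\|f_01_{V'}\|\le\|f1_{V'}\|+\|f-f_0\|$. Since $\|a\|\le\|f_0\|+\|f-f_0\|$, we obtain (\ref{gap}).

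(2) Say that $a\in\mathcal V_k$ has \emph{width} at most $\omega$ if, for each $v\in V^k$, at most $\omega$ of the entries $a(v,x)$ are nonzero. Let $\Lambda^{(j)}$ be $\Lambda$ acting on the $j$th factor, and put $T=I-\frac1k\sum_j\Lambda^{(j)}$. Then $0\le T\le I$. We claim that
\begin{equation}\label{contr}
\|Ta\|^2\le(1-\gamma/4)\|a\|^2\quad\text{if $a$ has width at most }\exp(\gamma k/6).
\end{equation}
Assume $\|a\|=1$, and draw $(v,x)$ with probability $|a(v,x)|^2$. Write $x_{-j}$ for $x$ without its $j$th coordinate. Form $a^{(j)}$ from $a$ by keeping, for each $(v,x_{-j})$, one entry of largest modulus and setting the other seven to zero. Put $\delta_j=\|a-a^{(j)}\|^2$.

The Shannon entropy of a probability vector $\pi$, with natural logarithms, is at least $-\ln\max\pi\ge1-\max\pi$. Thus $\delta_j\le\Ent(x_j\mid v,x_{-j})$. Conditioning does not increase entropy, so the chain rule gives
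\[
\sum_j\delta_j\le\sum_j\Ent(x_j\mid v,x_1,\dots,x_{j-1})=\Ent(x\mid v)\le\gamma k/6.
\]
For fixed $(v_{-j},x_{-j})$, the vector $a^{(j)}$ has the form in (\ref{gap}) as a function of $(v_j,x_j)$. Hence
\[
\gamma(1-\delta_j)\le(a^{(j)})^*\Lambda^{(j)}a^{(j)}\le2a^*\Lambda^{(j)}a+2\delta_j,
\]
and $a^*\Lambda^{(j)}a\ge\gamma/2-3\delta_j/2$. Averaging over $j$ gives $a^*Ta\le1-\gamma/4$. Since $T^2\le T$, this proves (\ref{contr}).

(3) If $a$ has width at most $\omega$, then $Ta$ has width at most $8d_1k\omega$. Indeed, $(Ta)(v,x)\ne0$ requires a nonzero entry $a(v',x')$ whose index agrees with $(v,x)$ outside one position $j$. For fixed $v$ there are $k$ choices of $j$, then at most $d_1$ choices of $v'$, then at most $\omega$ choices of $x'$, and then eight choices of $x$.

Let $d=\lfloor\gamma k/(6\ln(8d_1k))\rfloor$ and $a=\Pi_\sigma a$. Then $a$ has width at most one, so (\ref{contr}) applies to $a,Ta,\dots,T^{d-1}a$. Since $P_kT=P_k$,
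\[
\|P_ka\|^2\le\|T^da\|^2\le(1-\gamma/4)^d\|a\|^2.
\]
Thus $\|P_k\Pi_\sigma P_k\|=\|P_k\Pi_\sigma\|^2\le(1-\gamma/4)^d$, which gives (b).
\end{proof}

Next we turn $P_k$ into two averages. They act on matrices on the space
\[
\mathcal S_k=\mathcal V_k\otimes\mathbb C^{\Sigma^k}\otimes\mathbb C^{\mathbb F_2},\qquad\dim\mathcal S_k=2(64N)^k.
\]

\begin{lemma}\label{lem:one}
For $k\ge k_0$, one can construct in time $N^{O(k)}$ two averages $\Gamma_0,\Gamma_1$ on $\mathcal S_k$ such that:
\begin{enumerate}
\item[(a)] if the formula is satisfiable, then there are a diagonal matrix $S$ with diagonal entries $\pm1$ and a unit vector $\psi$ with $\psi^*\Gamma_b(S)\psi=(-1)^b$ for $b=0,1$;
\item[(b)] if the formula is far, then $\|(\Gamma_0-\Gamma_1)\otimes\id_\nu\|\le4(\nu\varepsilon_k)^{1/3}$ for every $\nu\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Index the basis by $(v,x,s,z)\in V^k\times\Sigma^k\times\Sigma^k\times\mathbb F_2$, and write $W[v,x,s,z]$ for the diagonal entries of $W$. Let $\mathcal M(W)$ be the diagonal matrix with
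\[
\mathcal M(W)[v,x,s,z]=\mathbb E_{y,t\in\Sigma^k}\,W[v,y,t,z+t\cdot x].
\]
The map $\mathcal M$ is an average. It applies $\mathcal D$ and then averages over the permutations
\[
(v,x,s,z)\mapsto(v,\,x+y,\,s+t,\,z+(s+t)\cdot x),\qquad y,t\in\Sigma^k.
\]
Let $\widehat P=P_k\otimes I\otimes I$, and let $J$ be the permutation matrix of $z\mapsto z+1$. These two matrices commute. Define
\[
\Gamma_b(W)=\widehat PJ^b\mathcal M(W)J^b\widehat P+(I-\widehat P)\mathcal M(W)(I-\widehat P).
\]
This is $\mathcal M$ followed by the average over the two orthogonal matrices $J^b\widehat P\pm(I-\widehat P)$. By Lemma \ref{lem:av}, it is an average that can be written down in time $N^{O(k)}$.

(a) Take $a$ and $\sigma$ from Lemma \ref{lem:proj}(a). Put $S[v,x,s,z]=(-1)^{z+s\cdot\sigma(v)}$ and $\psi=a\otimes\mathbf e_0\otimes\mathbf e_0$. The entry $\mathcal M(S)[v,x,s,z]$ equals $(-1)^z$ if $x=\sigma(v)$ and is zero otherwise. Since $\widehat P\psi=\psi$ and $\Pi_\sigma a=a$, the claim follows.

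(b) Let $W$ be Hermitian on $\mathcal S_k\otimes\mathbb C^\nu$ with $\|W\|\le1$. Now $W[v,x,s,z]$ denotes a diagonal block of order $\nu$. Set
\[
g_v(t)=\tfrac12\mathbb E_y\big(W[v,y,t,0]-W[v,y,t,1]\big),\qquad
\hat g_v(x)=\mathbb E_t(-1)^{t\cdot x}g_v(t).
\]
These matrices are Hermitian and have norm at most one. The blocks of $(\mathcal M\otimes\id_\nu)(W)$ at $(v,x,s,z)$ and $(v,x,s,z+1)$ differ by $2(-1)^z\hat g_v(x)$. With $Y=\bigoplus_{v,x}\hat g_v(x)$, we therefore have
\begin{equation}\label{Y}
\|((\Gamma_0-\Gamma_1)\otimes\id_\nu)(W)\|=2\|(P_k\otimes I)Y(P_k\otimes I)\|.
\end{equation}
Parseval's identity gives $\sum_x\|\hat g_v(x)\|_F^2=\mathbb E_t\|g_v(t)\|_F^2\le\nu$. For $\tau>0$ and each $v$, at most $\nu/\tau^2$ values of $x$ thus satisfy $\|\hat g_v(x)\|>\tau$. These pairs $(v,x)$ are covered by the graphs of at most $\nu/\tau^2$ functions $\sigma_j$, and so
\[
\pm Y\le\Big(\tau I+\sum_j\Pi_{\sigma_j}\Big)\otimes I.
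\]
By Lemma \ref{lem:proj}(b), the right side of (\ref{Y}) is at most $2(\tau+\nu\varepsilon_k/\tau^2)$. Take $\tau=(\nu\varepsilon_k)^{1/3}$.
\end{proof}

Part (a) concerns one application of $\Gamma_b$, whereas $\LL^{-1}$ involves many. We therefore use a tensor product and treat one factor at each step. Equal factors would not work, because the untreated factors make $\nu$ too large in part (b). Instead, each factor is chosen much larger than the product of all later ones, and the earlier factors are made diagonal.

\begin{theorem}\label{thm:many}
Fix an integer $K\ge2$ and $\tau>0$. In time $\exp((\log N)^{O(1)})$ one can construct two averages $G_0,G_1$ on a common space such that:
\begin{enumerate}
\item[(a)] if the formula is satisfiable, then there are a Hermitian matrix $W$ of norm one and a unit vector $\psi$ with
\[
\psi^*G_{b_1}\cdots G_{b_t}(W)\psi=(-1)^{b_1+\dots+b_t}\quad\text{for all }0\le t<K,\ b_1,\dots,b_t\in\{0,1\};
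\]
\item[(b)] if the formula is far, then $\|G_0-G_1\|\le\tau$.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose integers $k_K,k_{K-1},\dots,k_1\ge k_0$, in this order, so that
\[
4(\nu_j\varepsilon_{k_j})^{1/3}\le\tau,\qquad\text{where }\nu_j=\prod_{l>j}\dim\mathcal S_{k_l}.
\]
We can take $k_j=O((1+\log\nu_j)^2)$. Since $\log\nu_j=O(\log N\sum_{l>j}k_l)$ and $K$ is fixed, every $k_j$ is at most $(\log N)^{O(1)}$. Let $\Gamma^{(j)}_b$ be the averages of Lemma \ref{lem:one} for $k=k_j$.

The common space is the direct sum of $K$ copies of $\mathcal S_{k_1}\otimes\dots\otimes\mathcal S_{k_K}$. For a matrix $W$ on it, let $W_1,\dots,W_K$ be the diagonal blocks and put $W_{K+1}=W_1$. Define
\[
G_b(W)=\bigoplus_{j=1}^K\big(\underbrace{\mathcal D\otimes\dots\otimes\mathcal D}_{j-1}\otimes\,\Gamma_b^{(j)}\otimes\id_{\nu_j}\big)(W_{j+1}).
\]
This map deletes the off-diagonal blocks, shifts the diagonal blocks cyclically, and applies an average to each block. For the last operation, pad the $K$ lists to a common length and take direct sums of corresponding members. By Lemma \ref{lem:av}, $G_b$ is an average that can be constructed in the stated time.

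(a) Let $S_j$ and $\psi_j$ be given by Lemma \ref{lem:one}(a). Let $W$ be block diagonal with $W_j=S_1\otimes\dots\otimes S_{j-1}\otimes I$. The $S_l$ are fixed by $\mathcal D$. By downward induction on $j=t+1,t,\dots,1$, the $j$th block of $G_{b_j}\cdots G_{b_t}(W)$ is
\[
S_1\otimes\dots\otimes S_{j-1}\otimes\Gamma^{(j)}_{b_j}(S_j)\otimes\dots\otimes\Gamma^{(t)}_{b_t}(S_t)\otimes I.
\]
Take $j=1$, and let $\psi$ be $\psi_1\otimes\dots\otimes\psi_K$ in the first summand.

(b) Let $W$ be Hermitian with $\|W\|\le1$. After $\mathcal D$ is applied to its first $j-1$ factors, $W_{j+1}$ becomes a direct sum of Hermitian matrices on $\mathcal S_{k_j}\otimes\mathbb C^{\nu_j}$, each of norm at most one. Apply Lemma \ref{lem:one}(b) to each of them. The $j$th block of $(G_0-G_1)(W)$ then has norm at most $\tau$.
\end{proof}

\section{Lower bounds}

\subsection{The general case}

Fix a rational $\kappa>0$. Let $\mathcal U_\kappa$ be the class of equations (\ref{eq}) with $Q=I$ and $A_i=\kappa m^{-1/2}U_i$, where $m$ is a power of four and the $U_i$ are rational orthogonal matrices. Put
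\[
\beta=\frac{1+\sqrt{1+4\kappa^2}}2,\qquad r=\frac{\kappa^2}{\beta^2}=1-\frac1\beta,\qquad\Psi(W)=\frac1m\sum_{i=1}^mU_i^TWU_i.
\]
Then $X=\beta I$, $\mu=1+2\kappa$ and $\LL=\id+r\Psi$. Since $\|\sum_iB_i^*\Delta A_i\|\le\sqrt r\,\|\Delta A\|$, formula (\ref{first}) and the Neumann series give
\begin{equation}\label{cL}
c(X)=\|\LL^{-1}\|\le\frac1{1-r}=\beta.
\end{equation}
The following theorem is our main result.

\begin{theorem}\label{thm:main}
Fix a rational $\kappa>0$ and $\varepsilon>0$. A formula with $N$ clauses can be converted in time $\exp((\log N)^{O(1)})$ into an equation in $\mathcal U_\kappa$ such that:
\begin{enumerate}
\item[(a)] if the formula is satisfiable, then $c(X)\ge\beta-\varepsilon$;
\item[(b)] if the formula is far, then $\|\LL^{-1}-\id\|\le\dfrac r{1+r}+\varepsilon$, and hence $c(X)\le1+\dfrac r{1+r}+\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
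Choose an integer $R\ge2$ with $2\beta r^R\le\varepsilon$ and $\beta^22^{2-R}\le\varepsilon$. Apply Theorem \ref{thm:many} with $K=R^2$ and $\tau=2^{1-R}$. Put
\[
\Psi=\sum_{j=1}^Rp_j\,G_1G_0^{j-1},\qquad p_j=2^{-j}\ \ (j<R),\qquad p_R=2^{1-R}.
\]
By Lemma \ref{lem:av}, $\Psi$ is an average. Since $R$ is fixed, its list can be computed from those of $G_0$ and $G_1$ in polynomial time. Doubling the list if necessary makes its length a power of four. It then defines an equation in $\mathcal U_\kappa$.

(a) For $k<R$, the map $\Psi^k$ is a convex combination of products of fewer than $K$ maps $G_b$, exactly $k$ of which have $b=1$. With $W$ and $\psi$ from Theorem \ref{thm:many}(a), this gives $\psi^*\Psi^k(W)\psi=(-1)^k$. Therefore
\[
\|\LL^{-1}\|\ge\sum_{k\ge0}(-r)^k\psi^*\Psi^k(W)\psi\ge\sum_{k<R}r^k-\sum_{k\ge R}r^k=\beta(1-2r^R)\ge\beta-\varepsilon.
\]

(b) Let $\Psi_\infty=\sum_{j\ge1}2^{-j}G_0^j=G_0(2\,\id-G_0)^{-1}$ and $\LL_\infty=\id+r\Psi_\infty$. Then
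\[
\|\Psi-\Psi_\infty\|\le\|G_1-G_0\|+2^{1-R}\le2^{2-R}.
\]
Both $\LL^{-1}$ and $\LL_\infty^{-1}$ have norm at most $\beta$, so
\[
\|\LL^{-1}-\LL_\infty^{-1}\|=r\|\LL^{-1}(\Psi_\infty-\Psi)\LL_\infty^{-1}\|\le\beta^22^{2-R}\le\varepsilon.
\]
From $\LL_\infty=(2\,\id-(1-r)G_0)(2\,\id-G_0)^{-1}$ we get
\[
\LL_\infty^{-1}-\id=-rG_0\big(2\,\id-(1-r)G_0\big)^{-1}.
\]
Since $\|G_0\|=1$, the norm of this map is at most $r/(2-(1-r))=r/(1+r)$. Together with (\ref{cL}), this proves (b).
\end{proof}

Note that
\[
1+\frac r{1+r}=\frac{3\beta-2}{2\beta-1}<\min\Big\{\frac32,\beta\Big\}.
\]

\begin{corollary}\label{cor:res}
Assume $\mathrm{NP}\not\subseteq\mathrm{QP}$, and fix a rational $\kappa>0$. Suppose a polynomial-time algorithm returns $\hat c\ge c(X)$ for all equations in $\mathcal U_\kappa$. Then for each $\varepsilon>0$, infinitely many of these equations satisfy both $\hat c\ge\beta-\varepsilon$ and $c(X)<3/2$.
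\end{corollary}

\begin{proof}
We may take $\varepsilon$ rational and so small that $1+r/(1+r)+\varepsilon<\min\{3/2,\beta-\varepsilon\}$. In Theorem \ref{thm:main}, satisfiable formulas give $\hat c\ge\beta-\varepsilon$, and far formulas give $c(X)<3/2$. No equation arises from both kinds.

Suppose that only finitely many equations arising from far formulas have $\hat c\ge\beta-\varepsilon$. Store them in a table, and accept a formula if its equation is not in the table and has $\hat c\ge\beta-\varepsilon$. This solves the problem of Lemma \ref{lem:pcp} in quasi-polynomial time, a contradiction.
\end{proof}

\begin{corollary}\label{cor:factor}
Assume $\mathrm{NP}\not\subseteq\mathrm{QP}$. For fixed rational $\kappa>0$, there is no polynomial-time estimate on $\mathcal U_\kappa$ with a constant factor smaller than
\[
g(\kappa)=\frac{\beta(2\beta-1)}{3\beta-2}.
\]
For fixed rational $\mu_0>1$, the infimum of the factors of polynomial-time estimates on the equations with $\mu\le\mu_0$ and arbitrary $m,n$ is greater than $\mu_0/3$ and at most $\mu_0$.
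\end{corollary}

\begin{proof}
An estimate with a factor smaller than $g(\kappa)$ would separate the two cases of Theorem \ref{thm:main} for small $\varepsilon$. For $\kappa=(\mu_0-1)/2$ we have $g(\kappa)>2\beta/3>(1+2\kappa)/3=\mu_0/3$. The upper bound is Corollary \ref{cor:up}.
\end{proof}

\begin{rem}
On $\mathcal U_\kappa$, our $\beta$ is the number $\beta$ of \cite[Theorem 3.4]{Li}, and Li's hypothesis $\sum_i\|A_i\|^2<\beta^2$ holds. To first order, Theorems 4.1 and 5.1 of \cite{Li} read
\[
\|\Delta X\|\le\beta\|\Delta Q\|+2\sum_i\|A_i\|\|\Delta A_i\|,\qquad\|\widetilde X-X\|\le\beta\|R(\widetilde X)\|,
\]
where $R(\widetilde X)=Q+\sum_iA_i^*\widetilde X^{-1}A_i-\widetilde X$. Theorem 4.2 of \cite{Li} gives the first bound with $\Delta Q=0$.

An approximate solution $\widetilde X$ solves the equation with $\widetilde Q=Q-R(\widetilde X)$. By (\ref{first}), each of the three bounds can therefore be multiplied by $c(X)/\beta$. No smaller multiplier is valid: if $W$ attains $\|\LL^{-1}\|$, take $\Delta Q=tW$, or $\Delta A_i=tA_iW$. In case (a) of Theorem \ref{thm:main}, all three bounds are thus nearly attained. In case (b), for small $\varepsilon$, they are too large by a factor of at least $2\beta/3$ in every direction of perturbation.
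\end{rem}

\begin{rem}
The gap persists for perturbations whose size does not depend on $n$ or $m$. On $\mathcal U_\kappa$, let $\Delta A=0$ and $\|\Delta Q\|\le\delta\le1/2$. Then $\frac12I\le\widetilde X\le(\frac32+2\kappa^2)I$, and Theorem \ref{thm:up} gives $\|\Delta X\|=O(\delta)$. Subtracting the two equations gives
\[
\LL\,\Delta X=\Delta Q+r\Psi\big((\Delta X)^2\widetilde X^{-1}\big).
\]
Hence the largest possible value of $\|\Delta X\|$ is $c(X)\delta+O(\delta^2)$, where the implied constant depends only on $\kappa$.
\end{rem}

\begin{rem}
For the condition number $\|\LL^{-1}-\id\|$ of the map $Q\mapsto X-Q$, the threshold on $\mathcal U_\kappa$ is exact. Evaluation at $I$ and the Neumann series give
\[
\frac r{1+r}\le\|\LL^{-1}-\id\|\le\frac r{1-r}=\beta-1.
\]
The two cases of Theorem \ref{thm:main} lie within $\varepsilon$ of the two ends of this interval. The constant estimate $\beta-1$ has factor $(1+r)/(1-r)=\sqrt{1+4\kappa^2}$. If $\mathrm{NP}\not\subseteq\mathrm{QP}$, no polynomial-time algorithm has a smaller constant factor.
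\end{rem}

\subsection{The case $m=1$}

If the coefficient may be large, one term suffices and the reduction runs in polynomial time.

\begin{theorem}\label{thm:m1}
Consider $X-A^TX^{-1}A=I$ with a real rational matrix $A$ of order $n$ and of unrestricted norm. The following statements hold for both $c(X)$ and $\|\LL^{-1}\|$, even if $X$ is rational and is supplied with the input.
\begin{enumerate}
\item[(a)] Approximation within any constant factor is NP-hard.
\item[(b)] If $\mathrm{NP}\not\subseteq\mathrm{QP}$ and $0<\delta<1$, no polynomial-time algorithm achieves the factor $2^{(\log n)^{1-\delta}}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\Gamma_0$ and $\Gamma_1$ from Lemma \ref{lem:one}, with a common length $p$, and put $\Gamma=\Gamma_0-\Gamma_1$. Then $\|\Gamma\|=2$ for a satisfiable formula, and $\|\Gamma\|\le4\varepsilon_k^{1/3}$ for a far one.

Let $h=6p$. Let $C_3,C_9,\dots,C_{h-3}$ be the list of $\Gamma_0$, let $C_6,C_{12},\dots,C_h$ be the list of $\Gamma_1$, and let $C_j=0$ for all other integers $j$. Then
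\[
\sum_j(-1)^{j+1}C_j^TWC_j=p\,\Gamma(W).
\]
Put $\rho=h+2$ and $M=3\rho^22^k$. Define a block matrix $B$, with block indices $0,\dots,h+1$, by
\[
B_{1,0}=MI,\qquad B_{j+1,j}=I\ \ (1\le j<h),\qquad B_{h+1,j}=MC_j\ \ (1\le j\le h),
\]
and let all other blocks be zero. Then $B^\rho=0$. Set $X=\sum_{t<\rho}(B^t)^TB^t$ and $A=XB$. We have $X>0$, $X-A^TX^{-1}A=X-B^TXB=I$, and
\[
\LL^{-1}W=\sum_{t<\rho}(-1)^t(B^t)^TWB^t.
\]

The block $(h+1,0)$ of $B^t$ is $M^2C_{t-1}$, and every other block has norm at most $M$. Write $B^t=E_t+F_t$, where $E_t$ retains only the block $(h+1,0)$. Then $\|E_t\|\le M^2$ and $\|F_t\|\le\rho M\le M^2$. The matrix $\sum_t(-1)^tE_t^TWE_t$ vanishes outside its block $(0,0)$, which equals $pM^4\Gamma(W_{h+1,h+1})$. The terms involving $F_t$ have total norm at most $3\rho^2M^3\|W\|$. Hence
\begin{equation}\label{m1}
\big|\,\|\LL^{-1}\|-pM^4\|\Gamma\|\,\big|\le3\rho^2M^3=2^{-k}M^4\le\varepsilon_k^{1/3}pM^4.
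\end{equation}

At most one of $E_t$ and $E_{t+1}$ is nonzero, so $\|B^t\|\|B^{t+1}\|\le2\rho M^3$. Therefore
\[
\|\LL^{-1}(B^T\Delta A+\Delta A^*B)\|\le2\rho^2M^3\cdot2\|\Delta A\|.
\]
By (\ref{first}), $\|\LL^{-1}\|\le c(X)\le\max\{\|\LL^{-1}\|,2\rho^2M^3\}$. Thus (\ref{m1}) also holds with $c(X)$ in place of $\|\LL^{-1}\|$.

Both quantities are at least $pM^4$ for a satisfiable formula and at most $5\varepsilon_k^{1/3}pM^4$ for a far one. The order $n$ and the running time are $N^{O(k)}$. A large constant $k$ gives (a). For (b), take $k=\max\{k_0,\lceil(\log N)^{1/\delta}\rceil\}$. Then $\log n=O(k^{1+\delta})$, so $(\log n)^{1-\delta}=o(k/\ln k)$. For large $N$, the gap $\varepsilon_k^{-1/3}/5$ exceeds $2^{(\log n)^{1-\delta}}$.
\end{proof}

\section{Examples}

Two equations in $\mathcal U_\kappa$, both solvable by hand, explain the two values in Theorem \ref{thm:main}.

\begin{example}
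Let $m=1$ and $A_1=\kappa\begin{pmatrix}0&1\\1&0\end{pmatrix}$. For $W=\mathrm{diag}(1,-1)$ we have $\Psi(W)=-W$ and $\LL^{-1}W=\beta W$. Hence $c(X)=\beta$, and the a priori bound is attained.
\end{example}

\begin{example}
Let $n\ge2$ be a power of two, and let $\Psi$ be $\mathcal D$ followed by the average over all cyclic shifts. Then $\Psi(W)=\frac1n(\mathrm{tr}\,W)I$ and $\LL^{-1}=\id-\frac r{1+r}\Psi$. Maximizing over the eigenvalues of $W$ gives
\[
c(X)=1+\frac r{1+r}\Big(1-\frac2n\Big).
\]
\end{example}

The equations of Theorem \ref{thm:main} are either almost as sensitive as the first example or at most slightly more sensitive than the second is for large $n$. Table \ref{tab} lists both values, together with the lower and upper bounds of Corollary \ref{cor:factor}.

\begin{table}[htb]
\caption{Rounded values of the constants in Section 5.1}\label{tab}
\centering
\begin{tabular}{lccc}
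\hline
$\kappa$ & 1 & 10 & 100\\
\hline
$\beta$ & 1.618 & 10.512 & 100.501\\
$1+r/(1+r)$ & 1.276 & 1.475 & 1.498\\
lower bound $g(\kappa)$ & 1.268 & 7.127 & 67.113\\
upper bound $\mu=1+2\kappa$ & 3 & 21 & 201\\
\hline
\end{tabular}
\end{table}

\end{document}
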